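\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sgn}

\title[Posterior Medians and the Equimax Property]{Posterior Medians and Minimax Approximation. A Short Proof of the Equimax Theorem for a Biased Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benko, Coroian, Dragnev and Orive showed that the minimax estimates of the bias of a coin, under absolute error loss, increase strictly with the number of heads, and that the risk attains its global maximum between any two consecutive estimates. We give a short, self-contained proof in which both assertions are read off from one identity. Their theorem on the limiting distribution of the estimates is obtained by a single integration, with a rate and with no ordering hypothesis. As a by-product, for any number $n$ of tosses we find a Nash-equilibrium whose prior has exactly $n+2$ atoms.
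\end{abstract}

\maketitle

\section{Introduction}

A coin with unknown probability of heads $p$ is tossed $n\ge 1$ times, and when $k$ heads appear we estimate $p$ by a number $a_k\in[0,1]$, called a \emph{node}. The expected absolute error of the rule $a=(a_0,\dots,a_n)$ is its \emph{penalty function}
\begin{equation}\label{penalty}
D(a;p):=\sum_{k=0}^n\binom nk w_k(p)\,|p-a_k|,\qquad w_k(p):=p^k(1-p)^{n-k}.
\end{equation}
The rule and its penalty function are \emph{optimal} if $a$ minimizes $\|D(a;\cdot)\|$ over $[0,1]^{n+1}$, where $\|\cdot\|$ is the sup-norm on $[0,1]$. Optimal rules exist by compactness.

The main result of Benko, Coroian, Dragnev and Orive \cite[Theorem 2.2]{BCDO} is that every optimal rule satisfies $a_0<\dots<a_n$ and has the \emph{equimax property}: its penalty function reaches its global maximum in each interval $(a_k,a_{k+1})$. As they point out, this parallels the behavior of the optimal Lebesgue function in polynomial interpolation, established by Kilgore \cite{K} and de Boor and Pinkus \cite{BP}. Their proof, the only earlier one we know, starts with a three-part lemma on the position of the maxima. It then constructs one perturbation of the nodes to exclude inversions and another to exclude a low maximum, and analyzes the effect of each interval by interval.

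We argue from the Bayesian side. The first-order condition for optimality says that the nodes are posterior medians for a prior carried by the maximum points. Combining the median equations for $k$ and $k+1$ gives the identity \eqref{key}, which produces a maximum point $p$ with $a_k<p<a_{k+1}$. This is the ordering and the equimax property at once, and no cases on the relative position of the nodes arise.

The ingredients are classical. The first-order condition, which we prove in full, is the convex hull form of Kolmogorov's criterion \cite{Kol,RS}; in Statistics it corresponds to a least favorable prior \cite[Ch.~5]{LC}. The principle that a monotone likelihood ratio leads to monotone decision rules goes back to Karlin and Rubin \cite{KR} (see also \cite{BCS}), and \eqref{key} is an exact instance of it. For $n=2$ the median equations already occur in \cite[Section 5]{BCDO}, where they are derived with the help of the equimax theorem. Here we reverse that order.

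Section 2 contains the whole proof of the equimax theorem. Section 3, which is independent of it, treats the other main result of \cite{BCDO}, on the limiting distribution of the nodes. A consequence for the associated game is drawn in Section 4, and Section 5 has some closing remarks. References to statements and proofs in \cite{BCDO} are to the arXiv version.

\section{The minimax estimation}

Fix an optimal rule $a$, with no assumption on the order of its nodes, and put
\[
f(p):=D(a;p),\qquad M(f):=\{p\in[0,1]: f(p)=\|f\|\},\qquad \sigma_k(p):=\sgn(p-a_k),
\]
with $\sgn 0=0$. Note that $\|f\|>0$. We begin with the observation, taken from \cite[Lemma 2.1(i)]{BCDO}, that a corner of $f$ is not a maximum.

\begin{lemma}\label{lem:corner}
If $p\in M(f)$ and $w_k(p)>0$, then $p\ne a_k$.
\end{lemma}

\begin{proof}
Suppose that $p=a_k$. If $0<p<1$, then by \eqref{penalty} the derivative $f'$ jumps upward at $p$, which is impossible at a maximum. If $p\in\{0,1\}$, then all the weights other than $w_k$ vanish at $p$, so $f(p)=0<\|f\|$.
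\end{proof}

Next comes the first-order condition. For a prior $\mu$, the posterior after $k$ heads is proportional to $w_k\,d\mu$, so \eqref{median} says that this posterior has equal mass on the two sides of $a_k$.

\begin{lemma}\label{lem:prior}
There is a probability measure $\mu$ with finite support $S\subset M(f)$ such that
\begin{equation}\label{median}
\int w_k\,\sigma_k\,d\mu=0,\qquad k=0,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
Let $G(p):=\big(\binom nk w_k(p)\sigma_k(p)\big)_{k=0}^n$. The claim is that $0$ lies in the convex hull of $G(M(f))$. By Lemma \ref{lem:corner}, $G$ is continuous on $M(f)$, so this hull is compact. If it misses $0$, there is therefore a vector $v\in\mathbb R^{n+1}$ with $v\cdot G>0$ on $M(f)$.

The relatively open sets $U_t:=\{p\in[0,1]: D(a+tv;p)<\|f\|\}$, $t>0$, cover $[0,1]$. Indeed, a point $p\notin M(f)$ lies in $U_t$ for small $t$ by continuity, while for $p\in M(f)$ and small $t$, Lemma \ref{lem:corner} gives
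\[
D(a+tv;p)=\|f\|-t\,v\cdot G(p)<\|f\|.
\]
These sets grow as $t$ decreases, because $D(a+tv;p)$ is convex in $t$ and is at most $\|f\|$ at $t=0$. By compactness, $U_t=[0,1]$ for some $t$. Replacing each coordinate of $a+tv$ by the nearest point of $[0,1]$ does not increase $D$, so this contradicts the optimality of $a$.
\end{proof}

We can now prove the theorem of Benko, Coroian, Dragnev and Orive, including the assertion about the two outer intervals, which they obtain separately.

\begin{theorem}\label{thm:equimax}
Every optimal rule satisfies $0<a_0<a_1<\dots<a_n<1$. The set $M(f)$ contains no node, and it meets each of the intervals
\begin{equation}\label{intervals}
[0,a_0),\ (a_0,a_1),\ \dots,\ (a_{n-1},a_n),\ (a_n,1].
\end{equation}
\end{theorem}

\begin{proof}
Take any $\mu$ and $S$ as in Lemma \ref{lem:prior}. The set $S$ contains a point $q\in(0,1)$, since otherwise \eqref{median} for $k=0$ and $k=n$, with Lemma \ref{lem:corner}, would give $\mu(\{0\})=\mu(\{1\})=0$. By Lemma \ref{lem:corner}, each integrand in \eqref{median} is nonzero at $q$, so it takes both signs on $S$. Thus $S$ has points strictly on both sides of every node. In particular $S$ meets the two outer intervals, the nodes lie in $(0,1)$, and by Lemma \ref{lem:corner} none of them is in $M(f)$.

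Now let $0\le k<n$. We have
\[
(1-a_k)\,w_{k+1}(p)-a_k\,w_k(p)=(p-a_k)\,p^k(1-p)^{n-k-1}.
\]
Multiply by $\sigma_k(p)$, integrate, and use \eqref{median} for $k$ and $k+1$ to get
\begin{equation}\label{key}
(1-a_k)\int w_{k+1}\,(\sigma_k-\sigma_{k+1})\,d\mu=\int |p-a_k|\,p^k(1-p)^{n-k-1}\,d\mu(p).
\end{equation}
The right side is positive because of the atom at $q$. Hence $\sigma_k(p)>\sigma_{k+1}(p)$ for some $p\in S\subset M(f)$. As $p$ is not a node, this means that $a_k<p<a_{k+1}$.
\end{proof}

\begin{example}
For $n=1$, the rule $a=(\frac14,\frac34)$ and the prior $\mu=\frac14\delta_0+\frac12\delta_{1/2}+\frac14\delta_1$ of \cite[Example 4.5]{BCDO} satisfy \eqref{median}. Both sides of \eqref{key} equal $3/8$, and the left side comes entirely from the maximum point $p=1/2$.
\end{example}

\begin{remark}
The two-node perturbations in \cite{BCDO} rest, as \eqref{key} does, on the relation $w_{k+1}/w_k=p/(1-p)$. That route needs additional care in two places. Excluding $a_k>a_{k+1}$ still leaves the possibility of a tie. Also, for $k\ge1$, moving $a_k$ and $a_{k+1}$ does not change $f(0)$, although $0$ may belong to $M(f)$; the same happens at $p=1$ for $k\le n-2$. The proof above covers both ties and endpoint maxima.
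\end{remark}

\section{The asymptotic behavior of the nodes}

By \cite[Theorem 3.4]{BCDO}, ordered rules whose penalty functions tend uniformly to zero have asymptotically uniformly distributed nodes. The proof there counts nodes and invokes a theorem on the median of the binomial distribution. It is enough to integrate the usual error estimate for a Bernstein-type operator, and the ordering is then not needed.

\begin{theorem}\label{thm:limit}
For every $x\in[0,1]^{n+1}$ and every function $\varphi$ on $[0,1]$ with Lipschitz constant $L$,
\begin{equation}\label{lip}
\left|\frac1{n+1}\sum_{k=0}^n\varphi(x_k)-\int_0^1\varphi(p)\,dp\right|\le L\int_0^1D(x;p)\,dp .
\end{equation}
Consequently, if $x^{(n)}\in[0,1]^{n+1}$ and $\|D(x^{(n)};\cdot)\|\to0$, then the measures $\frac1{n+1}\sum_k\delta_{x_k^{(n)}}$ converge weak$^*$ to Lebesgue measure on $[0,1]$.
\end{theorem}

\begin{proof}
The functions $\binom nk w_k$ add up to $1$, and by the beta integral each has integral $1/(n+1)$. So the difference in \eqref{lip} equals
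\[
\int_0^1\sum_{k=0}^n\binom nk w_k(p)\,\big(\varphi(x_k)-\varphi(p)\big)\,dp,
\]
and \eqref{lip} follows from $|\varphi(x_k)-\varphi(p)|\le L|p-x_k|$. The last assertion holds because Lipschitz functions are dense in $C[0,1]$.
\end{proof}

\begin{corollary}
For an optimal rule, the left side of \eqref{lip} is at most $L/(2\sqrt n)$. In particular, the optimal nodes are asymptotically uniformly distributed.
\end{corollary}

\begin{proof}
As in \cite{BCDO}, compare with the Maximum Likelihood rule $x_k=k/n$. By the Cauchy--Schwarz inequality its penalty is at most $\sqrt{p(1-p)/n}\le 1/(2\sqrt n)$.
\end{proof}

\section{A consequence in Game Theory}

In the game of \cite[Section 4]{BCDO}, Player I chooses a prior $\nu$ on $[0,1]$, and Player II chooses a rule $x$ and pays $\int D(x;p)\,d\nu(p)$. An equilibrium is obtained there from Glicksberg's theorem, and for $n=1,2$ it is shown that its prior has $n+2$ atoms interlacing the nodes. Section 2 gives such a prior for every $n$.

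\begin{corollary}\label{cor:nash}
For every optimal rule $a$ there is a prior $\mu$ supported on exactly $n+2$ points, with
\[
0\le p_0<a_0<p_1<a_1<\dots<a_n<p_{n+1}\le1,
\]
such that for all priors $\nu$ and all rules $x$,
\begin{equation}\label{saddle}
\int D(a;p)\,d\nu(p)\le\int D(a;p)\,d\mu(p)\le\int D(x;p)\,d\mu(p).
\end{equation}
The second inequality is an equality whenever $p_k\le x_k\le p_{k+1}$ for all $k$.
\end{corollary}

\begin{proof}
By Carath\'eodory's theorem, a point in the convex hull of a subset of $\mathbb R^{n+1}$ is a convex combination of at most $n+2$ points of that subset. We may therefore take $|S|\le n+2$ in Lemma \ref{lem:prior}. The proof of Theorem \ref{thm:equimax} finds a point of $S$ in each of the $n+2$ intervals \eqref{intervals}, so each contains exactly one.

The first inequality in \eqref{saddle} holds because $S\subset M(f)$. For the second, multiply
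\[
|p-x_k|\ge(p-x_k)\,\sigma_k(p)=|p-a_k|+(a_k-x_k)\,\sigma_k(p)
\]
by $\binom nk w_k(p)$, sum over $k$, and integrate using \eqref{median}. If $p_k\le x_k\le p_{k+1}$, the displayed inequality is an equality throughout $S$.
\end{proof}

\section{Conclusions and further remarks}

The ordering of the optimal nodes and the equimax property both come from the positivity of the right side of \eqref{key}. Beyond calculus and compactness, the proof uses only the separation of a point from a compact convex set in $\mathbb R^{n+1}$. We end with two comments on questions raised in \cite{BCDO}.

\begin{itemize}
\item It is asked in \cite[Remark 5.5]{BCDO} whether, for $n>2$, all rules that interlace the atoms of the least favorable prior are Bayes rules for it. Corollary \ref{cor:nash} provides a least favorable prior with this property for every $n$. We do not claim that $p_0=0$ and $p_{n+1}=1$, as happens for $n=1,2$.

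\item Our arguments apply to each optimal rule. They do not decide whether that rule is unique, or whether $M(f)$ has only one point between consecutive nodes.
\end{itemize}

\end{document}
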